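# Relativized Random-Self-Reductions for Every Level of an Infinite Polynomial Hierarchy, with Applications to Query Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random-self-reduction of depth $d$ and width $w$ asks $d$ rounds of $w$ parallel queries, each distributed independently of the input. By an argument of Feigenbaum and Fortnow, the polynomial hierarchy collapses if a complete set for one of its levels has such a reduction with $(w+1)^d$ polynomial. We show that this is the exact limit of relativizing proofs. Whenever $(w+1)^d$ is superpolynomial, there is an oracle relative to which the hierarchy is infinite and all complete sets of all its levels have errorless random-self-reductions of depth $d$ and width $w$. In particular, $\omega(\log n)$ queries suffice, and so do $\omega(1)$ rounds. We also obtain a corresponding result for the exponential hierarchy, and oracles that fix the optimal depth of the standard complete sets up to a constant factor.

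## 1 Introduction

A set is random-self-reducible if membership of any input can be decided from the membership of random instances, each of which reveals only the length of the input. Feigenbaum and Fortnow [5] show that the complete sets for PP have this property. They also show that complete sets for the levels of the polynomial hierarchy have no nonadaptive random-self-reductions unless the hierarchy collapses. For NP they extend this to $O(\log n)$ adaptive queries, and they ask what happens beyond that bound. Pavan and Vinodchandran [13] give a partial answer: a reduction for SAT with polylogarithmically many rounds collapses the exponential hierarchy.

Adaptiveness is known to help for specially constructed sets [6,1]. Fischlin [7] measures it by the query depth, i.e., the number of rounds of parallel queries. Assuming one-way functions, he separates depth $d(n)+1$ from depth $d(n)$ for length-preserving reductions and sets in slightly superpolynomial space. He asks for similar results against arbitrary reductions and inside the polynomial hierarchy. Both lines of work lead to the same question: how much depth do the complete sets of the hierarchy need?

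In this paper we determine what relativizing proofs can say about this question. The counting argument of [5] applies to depth $d$ and width $w$ as long as $(w+1)^d$ is polynomial, and it holds relative to every oracle. We prove the converse. If $(w+1)^d=n^{\omega(1)}$, then relative to some oracle the polynomial hierarchy is infinite and every complete set of every level is random-self-reducible with these parameters. The reductions are uniform and never err, and their queries have exactly the same distribution for all inputs of one length.

Hence no relativizing proof improves the bound of $O(\log n)$ queries, at any level. That bound is quoted in [7] as a bound on the depth, but for rounds of polynomial width the threshold lies between constant and unbounded depth. If the number of queries is more than polylogarithmic, we can also keep the exponential hierarchy infinite, which matches [13]. Finally, for functions $d$ such as $\log^*n$, $\log\log n$ or $\log^3n$, we give an oracle relative to which the standard complete sets have reductions of depth $d$ but none of depth $o(d)$, whatever the length of the queries. This answers Fischlin's questions on random-self-reductions in relativized form and up to a constant factor.

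Our construction stores a set in a table that is otherwise filled with random bits. The address of a stored bit consists of 24 hidden numbers. A lower bound on such a number has a witness, so the number can be found by binary search with an NP oracle. An upper bound has none, and a nondeterministic machine that understates a number just reads a random bit. The hidden numbers are shared among all inputs, which makes the search independent of the input. We store in this table both the NP-complete set of the oracle itself and a second table of the same kind, which serves the second level, and so on.

The main work is to show that nondeterministic machines depend on few stored bits, except with exponentially small probability. This lemma takes the place of the switching lemma in the oracles of Yao and Håstad [15,9], whose results we do not use. Placing information behind the optimum of an NP search is familiar from Krentel [11] and from Beigel's function ODD-MAX-BIT [3]. Exposing variables in random order is an idea from the coding lemma of Paturi, Pudlák and Zane [12]. The iteration is modeled on jump inversion [8].

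We stress that the unrelativized question of [5] remains open. Also, our queries are longer than the input, and we do not claim that they can be sampled without knowing earlier answers. Thus we make no claim about worst-case to average-case reductions for sampleable distributions, for which limitations are given in [4,14].

Section 2 fixes notation and recalls the counting argument. Section 3 analyzes a single table, and Section 4 builds the oracle. Section 5 derives the statements about depth. Appendix A characterizes, without oracles, the depth needed for a NEXP-complete set.

## 2 Preliminaries

Logarithms are to base 2, and we identify a set with its characteristic function. The *width* of a DNF formula is the largest number of literals in a term. Contradictory terms are always discarded. A term *reads* the variables that occur in it.

### 2.1 Relativized Complexity Classes

Relative to an oracle, every machine may query that oracle. Completeness refers to polynomial-time many-one reductions.

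Let $K^B$ be the set of strings $\langle M,x,1^t\rangle0^i$ such that the nondeterministic machine $M$ with oracle $B$ accepts $x$ within $t$ steps. We use an encoding for which appending zeros does not affect membership. For fixed $y$, the statement $y\in K^B$ is a DNF of width at most $|y|$ in the bits $B(v)$ with $|v|\le|y|$.

Put $K_0^A=A$ and $K_k^A=K^{K_{k-1}^A}$. Then $K_k^A$ is the *standard complete set* for $\Sigma_k^A=\mathrm{NP}^{K_{k-1}^A}$. The $k$-th level of the exponential hierarchy is $\mathrm{NEXP}^{K_{k-1}^A}$.

### 2.2 Random-Self-Reductions

We use the adaptive notion of [5], with rounds counted as in [7].

**Definition 1** *A $(d,w)$-random-self-reduction for $\mathcal L$ is a probabilistic polynomial-time machine that, on input $x$ of length $n$, asks $\mathcal L$ in each of $d(n)$ rounds $w(n)$ parallel queries and outputs $\mathcal L(x)$ with probability at least $2/3$. For all $i,j$, the distribution of the $j$-th query of round $i$, when all answers are correct, depends only on $n$. The reduction is errorless if its output is always correct.*

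We assume $d,w\ge1$ and fill unused positions with a fixed dummy query. Relative to $A$, the machine has unrestricted access to $A$, and the conditions concern its queries to $\mathcal L$.

Call a run of a reduction *safe* if all its positive answers are correct. Negative answers may be wrong. If round $i$ has $y_i$ positive answers, the *score* of the run is $\sum_i y_i(w+1)^{d-i}$. The next lemma is essentially the argument of [5].

**Lemma 2** *Consider a $(d,w)$-random-self-reduction for $\mathcal L$ at length $n$. Let $M\ge(w+1)^d$ and $p\ge10^4M^2(n+2)$. There is an integer $0\le\mu\le100M$ such that the following holds for at least half of all choices of random strings $r_1,\dots,r_p$. A string $x\in\{0,1\}^n$ is outside $\mathcal L$ if and only if there are safe runs on $(x,r_1),\dots,(x,r_p)$ whose average score is at least $(\mu-1)/100$ and whose majority output is $0$.*

**PROOF.** Scores lie in $[0,M)$. By linearity, the expected score $e$ of the correct run does not depend on $x$. Put $\mu=\lfloor100e\rfloor$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ the following holds for all $x$. The correct runs have average score within $1/100$ of $e$, and a fraction at least $2/3-1/100$ of them output $\mathcal L(x)$.

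A safe run that first deviates from the correct run in round $i$ loses at least $(w+1)^{d-i}$ in that round. It gains at most $(w+1)^{d-i}-1$ afterwards, so its score is smaller by at least 1. Hence, among safe runs of average score at least $(\mu-1)/100$, at most three percent deviate, and the majority output is $\mathcal L(x)$. The correct runs meet the score bound. $\square$

**Proposition 3** *Relative to any oracle, if a $\Sigma_k$-complete set has a $(d,w)$-random-self-reduction with $(w+1)^d=n^{O(1)}$, then the polynomial hierarchy collapses.*

**PROOF.** With $\mu,r_1,\dots,r_p$ as advice, Lemma 2 gives $\Pi_k\subseteq\Sigma_k/\mathrm{poly}$. By Yap's theorem [16], which relativizes, this inclusion implies $\mathrm{PH}=\Sigma_{k+2}$. $\square$

## 3 Hiding a Set Behind Adaptive Queries

Throughout Sections 3 and 4, fix a nondecreasing integer function $h$ with $h(n)\le n$ for large $n$ and $h(n)/\log n\to\infty$. Write $H=H(n)=2^{h(n)}$. In this section $n$ is sufficiently large.

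### 3.1 Definition and Positive Result

A *unit* is an element of $U=\{1,\dots,24\}\times\{0,1\}^n$. A *line* is a pair $\ell=(x,r)$ of $n$-bit strings. Given permutations $\pi_{x,i}$ of $\{0,1\}^n$, the 24 units *on* $\ell$ are $(i,\pi_{x,i}(r))$. We need a standard expansion property.

**Lemma 4** *The permutations can be chosen so that, for every set of $\sigma\le2^{n/4}$ lines, at least $12\sigma$ units lie on exactly one line of the set.*

**PROOF.** Choose the permutations at random. Fix $\sigma$ lines and expose their $24\sigma$ units one by one. Each repeats an earlier one with conditional probability at most $\sigma/(2^n-\sigma)\le2^{-n/2}$. So $6\sigma$ repetitions occur with probability at most $2^{24\sigma-3n\sigma}$. There are at most $2^{2n\sigma}$ sets of lines, and $\sum_{\sigma\ge1}2^{(24-n)\sigma}<1$. With fewer than $6\sigma$ repetitions there are more than $18\sigma$ distinct units, of which fewer than $6\sigma$ are repeated. $\square$

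Fix such permutations, and put $\epsilon=4n/H$. Let $\omega$ consist of the following independent random choices:

- for each unit $u$, a *height* $a(u)\in\{0,\dots,H-1\}$ with $\mathrm{Prob}[a(u)\ge y]=(1-\epsilon)^y$ for $0\le y<H$;
- for each unit $u$ and $1\le t<H$, a uniform string $g(u,t)\in\{0,1\}^{4n}$;
- for each line $\ell$ and $b\in\{0,\dots,H-1\}^{24}$, a uniform *filler bit* $f(\ell,b)$.

The pairs $(\ell,b)$ are called *cells*. The *key cell* of $\ell$ is the one in which $b$ lists the heights of the units on $\ell$. For $z\subseteq\{0,1\}^n$, the table $G(z,\omega)$ has three parts:

- a public part, which lists $h(n)$ and the permutations;
- *witness bits* $W(u,t,g)$, equal to 1 exactly if $t\le a(u)$ and $g=g(u,t)$;
- one bit for each cell: the key cell of a line $(x,r)$ holds $z(x)$, and every other cell holds its filler bit.

To recover $z(x)$, pick $r$ uniformly, determine the heights of the units on $(x,r)$, and read the key cell. The statement $a(u)\ge t$ is an NP statement about the table. So each height is found by a $(w+1)$-ary search in $\lceil h(n)/\log(w+1)\rceil$ rounds of $w$ queries. For a fixed table, the queries of this search depend only on the unit. The $i$-th unit is uniform on $\{i\}\times\{0,1\}^n$ for every $x$. Thus each query is distributed independently of $x$.

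### 3.2 Impossibility of Reading the Table Nondeterministically

Consider a DNF in the bits of the table. A term is *live* if all its literals are true, except possibly those on key cells. The *defect* of a live term is the set of key cells at which its literals are false.

**Lemma 5** *Fix $z$, integers $T,s\ge1$ with $(nTs)^{30}\le H$, and a DNF $F$ of width at most $T$. Over the choice of $\omega$:*

*(a) With probability at most $H^{-1/2}$, $F$ is false and has a live term.*

*(b) With probability at least $1-2^{-s}$, either $F$ is true, or some set of at most $12T^4s$ key cells meets the defect of every live term.*

The formula may depend on $z$ and may have any number of terms. The idea of the proof is to reward collections of live terms for their size and to charge them for the key cells they read. If the best collection reads a key cell, then one of the heights sits exactly at a point where the reward can jump. There are few such points, and a height that reaches one is much more likely to pass it than to stop there.

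**PROOF.** Put $\Delta=2T(T+1)$, $m=s\Delta$ and $Q=10T^3s$. Then $Q\le2^{n/4}$ and $\epsilon Q^2\le1/2$.

A *family* is a set $\mathcal F$ of at most $m$ live terms of $F$ that have pairwise disjoint defects and do not contradict each other. Its *value* is $\infty$ if it contains a true term. Otherwise its value is
$$(T+1)|\mathcal F|-(\text{number of key cells read by }\mathcal F),$$
which is at least $|\mathcal F|$. A family reads at most $Q$ bits, and there are at most $Q$ possible values.

A term *touches* $u$ if it reads a bit $W(u,\cdot,\cdot)$ or a cell of a line through $u$. For $V\subseteq U$, let $\Psi_V$ be the largest value of a family that touches only units in $V$. This is monotone in $V$.

To *open* the table at $u$ is to declare that the lines through $u$ have no key cells, so that all their cells hold filler bits. Let $\Psi_V^u$ be the value of $\Psi_V$ in the opened table.

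**Claim 6** *Fix $u\in V\subseteq U$, and fix all of $\omega$ except $a(u)$ and the strings $g(u,\cdot)$. This determines $\Psi_{V\setminus\{u\}}$, and*
$$\mathrm{Prob}[\Psi_V^u>\Psi_V]\le2\epsilon Q^2\,\mathrm{Prob}[\Psi_V>\Psi_{V\setminus\{u\}}]+2^{1-2n}.$$

**PROOF.** The remaining choices do not affect terms that do not touch $u$, which gives the first assertion. Write $\Psi(y)$ and $\Psi^u(y)$ for the values of $\Psi_V$ and $\Psi_V^u$ when $a(u)=y$.

For $y=0,\dots,H-1$ choose a family $\mathcal F_y$ that attains $\Psi^u(y)$. Keep $\mathcal F_{y-1}$ if possible, and otherwise take the first one in a fixed order. The opened tables for $y-1$ and $y$ differ only in the bit $W(u,y,g(u,y))$, and $\mathcal F_{y-1}$ is independent of $g(u,y)$. Hence, except with probability $HQ2^{-4n}\le2^{-2n}$, no $\mathcal F_{y-1}$ reads the bit that changes next.

Fix strings $g(u,\cdot)$ with this property. Then $\Psi^u(y)$ is nondecreasing, and $\mathcal F_y$ changes only when the value increases. So there are at most $Q$ distinct families $\mathcal F_y$.

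Call $y$ *special* if $\Psi^u(y)>\Psi(y)$. In that case $\mathcal F_y$ reads a cell $(\ell,b)$ such that $u$ is on $\ell$ and $b$ assigns height $y$ to $u$. Otherwise $\mathcal F_y$ would be a family of the same value in the unopened table. Each cell assigns only one height to $u$, so at most $Q^2$ heights are special.

If no height $y\le H/2$ is special, then $a(u)$ is special with probability at most $(1-\epsilon)^{H/2}\le2^{-2n}$. Otherwise let $y_0$ be the least special height, and put $p_0=\mathrm{Prob}[a(u)\ge y_0]$. Each single height $y\ge y_0$ has probability at most $\epsilon p_0$. For $y=H-1$ this uses $(1-\epsilon)^{H/2-1}\le2e^{-2n}\le\epsilon$. Thus $a(u)$ is special with probability at most $\epsilon Q^2p_0$.

On the other hand, every $y\ge y_0$ that is not special satisfies
$$\Psi(y)\ge\Psi^u(y)\ge\Psi^u(y_0)>\Psi(y_0)\ge\Psi_{V\setminus\{u\}}.$$
These heights have total probability at least $(1-\epsilon Q^2)p_0\ge p_0/2$. Averaging over $g(u,\cdot)$ proves the claim. $\square$

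Now list the units as $u_1,u_2,\dots$ in a uniformly random order, independent of $\omega$. Put $V_i=\{u_1,\dots,u_i\}$ and $X_i=\Psi_{V_i}$ for $0\le i\le|U|$. Let $q_\theta$ be the probability that $\theta\le X_i<\infty$ for some $i$.

**Claim 7** *For every $\theta\ge1$ we have $q_\theta\le H^{-1/2}q_{\theta-\Delta}$.*

**PROOF.** Let $J_i$ be the event $\theta-\Delta\le X_{i-1}<\infty$. We first show that
$$q_\theta\le48Q\sum_{i\ge1}\mathrm{Prob}\left[J_i\wedge\Psi_{V_i}^{u_i}>\Psi_{V_i}\right].\tag{1}$$

Fix all of $\omega$ except the filler bits of the key cells. This fixes every $\Psi_V$. Reveal the order from its end, and stop at the largest $i_0$ for which $X_{i_0}$ is finite. The event defining $q_\theta$ says that $i_0$ exists and $X_{i_0}\ge\theta$. Suppose that it occurs. The order within $V_{i_0}$ is still uniform.

Let $\mathcal F$ be the first family attaining $X_{i_0}$, and let $\sigma$ be the number of key cells it reads. Its defects are nonempty and disjoint, so $1\le|\mathcal F|\le\sigma\le Q$. These cells belong to $\sigma$ different lines. By Lemma 4, at least $12\sigma$ units lie on exactly one of these lines. Each term touches at most $24T$ units, so one such unit $u$ is touched by at most $2T$ terms of $\mathcal F$. Let $C$ be the only key cell that $\mathcal F$ reads on a line through $u$.

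With probability at least $1/(24Q)$, the unit $u$ comes last among those touched by $\mathcal F$. Suppose that it does, say $u=u_i$. Then $\mathcal F$ attains $X_i=X_{i_0}$. Deleting the terms that touch $u$ lowers the value by at most $2T(T+1)=\Delta$, so $J_i$ holds.

Independently, with probability $1/2$, the filler bit of $C$ is the bit that $\mathcal F$ requires there. Then $\mathcal F$ is also a family in the table opened at $u$, where it reads one key cell fewer. Hence $\Psi_{V_i}^{u_i}>\Psi_{V_i}$. This proves (1).

For a fixed order, the conditioning in Claim 6, with $V=V_i$ and $u=u_i$, determines $J_i$. The sum in (1) is therefore at most
$$2\epsilon Q^2\sum_i\mathrm{Prob}[J_i\wedge X_i>X_{i-1}]+2^{1-2n}\sum_i\mathrm{Prob}[J_i].$$
Each $J_i$ implies the event defining $q_{\theta-\Delta}$. The sequence $X_i$ increases at most $Q$ times, and $|U|=24\cdot2^n$. Consequently
$$q_\theta\le48Q\left(2\epsilon Q^3+48\cdot2^{-n}\right)q_{\theta-\Delta}\le\frac{432\,nQ^4}{H}\,q_{\theta-\Delta}.$$
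Finally, $432\,nQ^4\le(nTs)^{15}\le H^{1/2}$. $\square$

If $F$ is false and has a live term, then $1\le\Psi_U<\infty$. Since $q_1\le H^{-1/2}$, part (a) follows.

For (b), suppose that $F$ is false and has $(2T+1)m$ live terms with disjoint defects. Two live terms can contradict each other only at a cell in the defect of one of them. Each term reads at most $T$ cells, and each cell is in at most one of these defects. So the graph of contradictions has average degree at most $2T$, and by Turán's theorem it has an independent set of size $m$. This set is a family, whence $m\le\Psi_U<\infty$. By Claim 7 this has probability at most $q_{s\Delta}\le2^{-s}$.

In every other case where $F$ is false, take a maximal collection of live terms with disjoint defects. The union of these defects meets every defect and has size at most $T(2T+1)m\le12T^4s$. This completes the proof of Lemma 5. $\square$

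## 4 Constructing the Oracle

### 4.1 Definition and Positive Result

Let $\Lambda=\{n_0,n_0^2,n_0^4,\dots\}$ for a sufficiently large $n_0$. A table with parameter $n$ has at most $2^{30n}$ bits, so we can give these bits efficiently computable addresses of length $n^2-2$. For all $j\ge1$ and $n\in\Lambda$, choose independently $\omega_{j,n}$ as in Section 3.1 and a uniform string of *coins* $\gamma_{j,n}\in\{0,1\}^n$.

We define sets $A_0,A_1,\dots$, all of whose elements have lengths in $\Lambda$, together with the tables
$$G_{j,n}=G(A_j\cap\{0,1\}^n,\ \omega_{j,n}).$$
The elements of $A_j$ of length $n\in\Lambda$ are:

- the strings $00y$ where $y$ is the address of a 1 in $G_{j+1,\sqrt n}$, if $n>n_0$;
- the strings $01y$ with $y\in K^{A_{j-1}}$, if $j\ge1$;
- the strings $1y$ where $y$ encodes a position at which $\gamma_{j,n}$ is 1, if $j\ge1$.

This is a definition by induction on $n$. It shows that $A_j\cap\{0,1\}^n$ is determined by the coins with parameter at most $n$ and the $\omega_{i,n'}$ with $n'<n$. Our oracle is $A=A_0$.

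The set $K^{A_{j-1}}$ reduces to $A_j$ by padding. Conversely, $A_{j-1}$ contains the tables $G_{j,n}$, so the search of Section 3.1 decides $A_j$ with oracle $K^{A_{j-1}}$. By induction, $A_j$ and $K_j^A$ are polynomial-time Turing equivalent, through machines that do not depend on the random choices. In particular,
$$\Sigma_k^A=\mathrm{NP}^{A_{k-1}}.\tag{2}$$

**Lemma 8** *For every outcome of the random choices, every $k\ge1$ and every $\Sigma_k^A$-complete set $\mathcal L$, there is a constant $c$ with the following property. For each polynomially bounded, polynomial-time computable $w$, the set $\mathcal L$ has an errorless random-self-reduction of width $w(n)$ and depth at most $c\lceil h(n^c)/\log(w(n)+1)\rceil$ for large $n$.*

**PROOF.** By (2), we can map the input $x$ to a string $x_k$ with $\mathcal L(x)=A_k(x_k)$ whose length $n_k\in\Lambda$ depends only on $|x|$.

For $j=k,\dots,1$, suppose that $x_j$ of length $n_j$ is given. Run the search of Section 3.1 for $x_j$ in $G_{j,n_j}$ with a fresh random $r$. The public part of this table equals that of $G_{1,n_j}$ and is read from $A$. The questions about heights form a set in $\Sigma_j^A\subseteq\Sigma_k^A$, so a fixed reduction turns them into queries to $\mathcal L$. The address of the key cell then gives a string $x_{j-1}$ of length $n_{j-1}=n_j^2$ with $A_{j-1}(x_{j-1})=A_j(x_j)$. At the end, output $A(x_0)$.

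There are $24k$ searches, and all lengths are polynomial in $|x|$. Each query is determined by $|x|$ and by one unit, whose distribution does not depend on $x$. $\square$

### 4.2 Removing the Quantifiers

We treat two cases at once. A function of $N$ is *small* if it is $N^{O(1)}$. If $h$ grows faster than every power of $\log n$, we may instead let small mean $2^{(\log N)^{O(1)}}$. In both cases $H(N)$ eventually exceeds every small function.

Fix a small $\bar N\ge N$, and let $N\in\Lambda$ be large. Put $I=\Lambda\cap[N,\bar N]$ and $\lambda=|I|$. Then $\lambda=O(1)$ in the first case and $\lambda=O(\log\log N)$ in the second. Thus $T^\lambda$ is small whenever $T$ is.

Let $\rho_j$ consist of all $\omega_{i,n}$ and $\gamma_{i,n}$ with $i\le j$ or $n<N$. A *$j$-formula* is a DNF in the bits of the tables $G_{j,n}$, $n\in I$, whose description is determined by $\rho_{j-1}$.

Introduce a variable $\zeta_v$ for each string $v$ with $|v|\in I$. For a $j$-formula $F$, obtain $F[\zeta]$ by replacing the key cell of each line $(v,r)$ by $\zeta_v$, and every other bit by its value. The function $F[\zeta]$ is determined by $\rho_{j-1}$ and the $\omega_{j,n}$. The actual value of $F$ is $F[A_j]$. A partial assignment *forces* $F$ to $\beta$ if $F[\zeta]=\beta$ for all its extensions $\zeta$.

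**Lemma 9** *Let $F$ be a $j$-formula of width at most $T$.*

*(a) If $(\bar NT)^{30}\le H(N)$, then $F[A_j]=\max_\zeta F[\zeta]$, except with probability $\lambda H(N)^{-1/2}$.*

*(b) If $T$ is small, then except with probability $\lambda2^{-3\bar N}$, the values of $A_j$ on some set of at most $S=(37T^4\bar N)^\lambda$ strings force $F$ to $F[A_j]$.*

**PROOF.** If $F$ is true, then (a) is trivial, and for (b) we fix the variables of a true term. To handle false $F$, we go through the lengths in $I$ in decreasing order.

Let $n\in I$, and let $\alpha$ be a partial assignment to variables of length greater than $n$. Form $F_{n,\alpha}$ as follows. In $F$, substitute the actual tables with parameter below $n$. Then take the disjunction over all tables with parameter above $n$ that arise from extensions of $\alpha$. This is a DNF of width at most $T$ in the bits of $G_{j,n}$. The random choices other than $\omega_{j,n}$ determine both this DNF and the set stored in $G_{j,n}$. Hence Lemma 5 applies to it.

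For (a), apply Lemma 5(a) to each $F_{n,\emptyset}$. At the largest $n$ this formula is false. Whenever it is false and has no live term, no assignment to the variables of length at least $n$ makes $F$ true while the shorter ones keep their actual values. So the formula for the next length is false too. After the last step, $F[\zeta]$ is identically 0.

For (b), we maintain an assignment $\alpha$ to at most $S'$ variables that agrees with $A_j$ and makes $F_{n,\alpha}$ false. Initially $S'=0$. There are at most $2^{2\bar NS'}$ assignments of that size. Apply Lemma 5(b) to all of them, with $s=\bar N(3+2S')$. The total failure probability at this length is at most $2^{-3\bar N}$.

We obtain at most $12T^4s$ key cells that meet all defects of $F_{n,\alpha}$. For each of them, on a line $(v,r)$ say, add $\zeta_v=A_j(v)$ to $\alpha$. No change of the other variables of length $n$ can then make a term true, so the invariant passes to the next length. The bound $S'+1$ grows by a factor at most $37T^4\bar N$. In particular $s$ stays small, as Lemma 5 requires. The final $\alpha$ forces $F$ to 0. $\square$

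**Lemma 10** *For each fixed $j\ge1$ there are $j$-formulas $E_{v,\beta}$, for $|v|\le\bar N$ and $\beta\in\{0,1\}$, with a common small bound on their width, such that $E_{v,\beta}$ reads only tables with parameter less than $|v|$. With probability $1-O(2^{-N})$, every $E_{v,\beta}$ is true exactly if $A_{j-1}(v)=\beta$.*

In other words, $A_{j-1}$ and its complement both have short proofs in terms of the tables $G_{j,n}$, although $A_{j-1}$ is as hard as $K_{j-1}^A$.

**PROOF.** For $j=1$, each $A_0(v)$ is either a bit of a table $G_{1,n}$ with $n\in I$, or is determined by $\rho_0$.

Assume the lemma for $j$. We construct formulas for $A_j$. Call $v$ a *table string* if it names a bit of some $G_{j+1,n}$ with $n\in I$. Call it a *jump string* if $v=01y$ and $|v|\in I$. For table strings we use single literals. For strings of neither kind, $A_j(v)$ is determined by $\rho_j$, and we use constants.

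For a jump string $v=01y$, substitute the formulas of the induction hypothesis into the DNF for $y\in K^{A_{j-1}}$. This gives a $j$-formula $F_v$ of small width, and $F_v[\zeta]$ depends only on variables shorter than $v$. By the hypothesis, Lemma 9(b) and a union bound over $v$, the following holds with probability $1-O(2^{-N})$. For every jump string $v$ we have $F_v[A_j]=A_j(v)$, and this value is forced by the values of $A_j$ on at most $S$ shorter strings, where $S$ is small.

Call a partial assignment $\alpha$ *justified* if every string $v'$ in its domain satisfies these conditions:

- if $v'$ is a jump string, then $\alpha$ forces $F_{v'}$ to $\alpha(v')$;
- if $v'$ is of neither kind, then $\alpha(v')=A_j(v')$.

This notion depends only on $\rho_j$. Let $\tau_\alpha$ be the term stating that the table strings in the domain of $\alpha$ have the values given by $\alpha$. For a jump string $v$, the new formula for $(v,\beta)$ is the disjunction of $\tau_\alpha$ over all justified $\alpha$ with $\alpha(v)=\beta$ that assign at most $(S+1)^\lambda$ strings, none longer than $v$. It is a $(j+1)$-formula of small width and reads only tables with parameter less than $|v|$.

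Assume the event above. If $\alpha$ is justified and $\tau_\alpha$ is true, then $\alpha$ agrees with $A_j$, by induction on the length. Indeed, if it agrees on all strings shorter than a jump string $v'$, then $\alpha(v')=F_{v'}[A_j]=A_j(v')$.

Conversely, start from $v$ and repeatedly add the at most $S$ shorter strings that force each jump string obtained. This gives at most $(S+1)^\lambda$ strings. The restriction $\alpha$ of $A_j$ to them is justified, and $\tau_\alpha$ is true. $\square$

### 4.3 Impossibility of a Collapse and of Shallow Reductions

Fix $k\ge1$ and write $H=H(N)$. A *program* is an $N$-tuple of DNFs of width at most $H^{1/40}$ in the bits $A_{k-1}(v)$, $|v|\le\bar N$. Its output is the tuple of their values.

**Lemma 11** *For large $N\in\Lambda$ and any fixed list of at most $H^{1/4}$ programs, the probability that one of them outputs $\gamma_{k,N}$ is at most $H^{-1/8}$.*

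**PROOF.** Substitute the formulas of Lemma 10. Except with probability $O(2^{-N})$, this changes no output. We obtain at most $NH^{1/4}$ many $k$-formulas, each of width at most $H^{1/40}$ times a small factor. Lemma 9(a) applies to them. So, except with probability $\lambda NH^{-1/4}$, each such formula $F$ takes the value $\max_\zeta F[\zeta]$.

These maxima are determined by $\rho_{k-1}$ and the $\omega_{k,n}$, and are therefore independent of $\gamma_{k,N}$. The probability that the maxima of some program equal $\gamma_{k,N}$ is at most $H^{1/4}2^{-N}$. Since $H\le2^N$ and $\lambda N$ is small, the three bounds sum to at most $H^{-1/8}$. $\square$

We arrive at the main result.

**Theorem 12** *Let $h$ be a nondecreasing integer function with $h(n)\le n$ for large $n$ and $h(n)/\log n\to\infty$. There is an oracle $A$ such that the following hold for every $k\ge1$.*

*(i) $\Sigma_k^A\ne\Sigma_{k+1}^A$. If $h$ grows faster than every power of $\log n$, then levels $k$ and $k+1$ of the exponential hierarchy differ as well.*

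*(ii) Every $\Sigma_k^A$-complete set has errorless random-self-reductions with the depth and width stated in Lemma 8.*

*(iii) There is a constant $c$ such that every $(d,w)$-random-self-reduction for $K_k^A$ satisfies $d(n)\log(w(n)+1)>h(n^{1/c})/100$ for infinitely many $n$.*

**PROOF.** Part (ii) holds for every outcome. We show that (i) and (iii) hold with probability 1. Note that $\sum_{N\in\Lambda}H(N)^{-1/8}$ converges and that there are countably many clocked machines. By the Borel–Cantelli lemma, it suffices to bound the success probability of each machine at length $N$ by $O(H(N)^{-1/8})$.

For (i), consider the set of pairs $(1^N,i)$ such that bit $i$ of $\gamma_{k,N}$ is 1. It lies in $\mathrm P^{A_k}\subseteq\Sigma_{k+1}^A$. A nondeterministic polynomial-time machine with oracle $A_{k-1}$ defines one program for each large $N$. So Lemma 11 and (2) show that the set is almost surely outside $\Sigma_k^A$. For the exponential hierarchy, write $N$ in binary. The running time is then $2^{(\log N)^{O(1)}}$, and we use the second meaning of small.

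For (iii), choose $c$ so that a fixed reduction maps all statements $a(u)\ge t$ about $G_{k,N}$ to instances of $K_k^A$ of length exactly $n=N^c$. Fix a clocked machine $R$. Put $M=H^{1/100}$ and $p=\lceil10^4M^2(n+2)\rceil$, and choose random strings $r_1,\dots,r_p$ for $R$ independently of $A$.

There are at most $H^{1/4}$ integer triples $(d,w,\mu)$ with $d,w\ge1$, $(w+1)^d\le M$ and $0\le\mu\le100M$. For each triple and each position $i$, consider the following nondeterministic procedure.

1. Let $v$ be the string that encodes bit $i$ of $\gamma_{k,N}$ in $A_k$, and let $\ell=(v,0^N)$.
2. Guess $b$, and check that the cell $(\ell,b)$ of $G_{k,N}$ holds 1.
3. For each unit $u$ on $\ell$, with guessed height $b_u$, verify $a(u)\ge b_u$ by guessing a witness if $b_u>0$.
4. For each such unit, refute $a(u)\ge b_u+1$ by guessing safe runs of $R$ as in Lemma 2.

Answering the queries of $R$ to $A$, and verifying positive answers about $K_k^A$, take nondeterministic polynomial time with oracle $A_{k-1}$. The procedure thus asks $A_{k-1}$ at most $pN^{O(1)}\le H^{1/40}$ queries, all of polynomial length. So each triple defines a program.

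Suppose that at length $n$ the machine $R$ is a $(d,w)$-random-self-reduction for $K_k^A$ with $(w+1)^d\le M$. By Lemma 2, for at least half of the choices of $r_1,\dots,r_p$, some triple makes steps 3 and 4 succeed exactly for the correct heights. Its program outputs $\gamma_{k,N}$. By Lemma 11, the supposition has probability at most $2H^{-1/8}$. $\square$

## 5 Applications to Query Depth

In this section $d$ and $w$ are polynomially bounded and polynomial-time computable. Finitely many inputs can always be handled by table lookup. We first obtain the converse of Proposition 3.

**Corollary 13** *If $(w(n)+1)^{d(n)}=n^{\omega(1)}$, there is an oracle relative to which the polynomial hierarchy is infinite and, for all $k\ge1$, every $\Sigma_k$-complete set has an errorless $(d,w)$-random-self-reduction. If $d(n)=(\log n)^{\omega(1)}$, the exponential hierarchy can be kept infinite as well, even for $w=1$.*

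**PROOF.** Write $d(n)\log(w(n)+1)=\phi(n)\log n$. Then $\phi\to\infty$, and $d\to\infty$ because $w$ is polynomially bounded. The function
$$e(n)=\min\Bigl\{\log\log n,\ \inf_{m\ge\log n}\sqrt{\phi(m)}\Bigr\}$$
is nondecreasing and unbounded. For every $c$ we have $e(n^c)\le\sqrt{\phi(n)}$ for large $n$. Apply Theorem 12 with $h(n)=\lfloor e(n)\log n\rfloor$. The depth in Lemma 8 is at most $c+c^2d(n)/\sqrt{\phi(n)}$, which is eventually below $d(n)$.

For the second statement, write $d(n)=(\log n)^{\phi(n)}$, define $e$ from $\phi$ in the same way, and take $h(n)=\lfloor(\log n)^{e(n)}\rfloor$. The depth is then at most $c(c\log n)^{\sqrt{\phi(n)}}$, which is again eventually below $d(n)$. $\square$

The same holds for $\Pi_k$-complete sets, by complementing all answers. Next we fix the optimal depth.

**Corollary 14** *Let $d$ be nondecreasing and unbounded, with $d(n^2)=O(d(n))$. There is an oracle $A$ with an infinite polynomial hierarchy such that, for all $k\ge1$, every $\Sigma_k^A$-complete set has a random-self-reduction of depth $d(n)$, while $K_k^A$ has none of depth $o(d(n))$. Relative to another oracle with an infinite hierarchy, every $K_k^A$ with $k\ge1$ is random-self-reducible, but not in depth $n^{o(1)}$.*

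**PROOF.** The growth condition makes $d$ polylogarithmic and gives $d(n^c)=O(d(n))$ for each $c$. Take $h(n)=\lceil d(n)\log n\rceil$. If the width is a sufficiently large power of $n$, Lemma 8 gives depth at most $d(n)$. Every reduction has polynomial width, so Theorem 12(iii) requires depth $\Omega(d(n))$ infinitely often. For the last statement take $h(n)=n$. $\square$

By Proposition 3, the hypothesis that $d$ is unbounded cannot be dropped. We do not know whether a single additional round can be made to matter for a complete set, as it does for the sets of [7]. It is also open whether Corollary 13 holds with length-preserving reductions, and whether a nonrelativizing argument extends Proposition 3.

## A The Query Depth of a NEXP-Complete Set

For NEXP, a number whose lower bounds have witnesses is available without an oracle, namely the number of positive instances of a given length. Combining this census technique [10] with the interpolation of [2] and the score of Section 2.2 characterizes the depth. Let $\mathcal E$ be the NEXP-complete set defined like $K^\emptyset$, but with the time bound in binary.

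**Proposition 15** *The set $\mathcal E$ is random-self-reducible. Let $d\ge1$ be nondecreasing and polynomial-time computable, with $d(n^2)=O(d(n))$. Then $\mathcal E$ has a random-self-reduction of depth $O(d(n))$ if and only if every set in $\mathrm P^{\mathrm{NEXP}}$ can be decided in polynomial time with $O(d(n)\log n)$ queries to $\mathcal E$.*

**PROOF.** Let $P$ be the multilinear extension of $\mathcal E\cap\{0,1\}^n$ over the smallest field of characteristic 2 with more than $n+1$ elements. The bits of its values are computable in $\mathrm P^{\mathrm{NEXP}}$. Indeed, binary search finds $|\mathcal E\cap\{0,1\}^n|$, and one more query guesses all these elements with their witnesses and evaluates $P$.

For uniform $r$, interpolate $P(x)$ from $P(x+tr)$ at $n+1$ nonzero values of $t$. Each of these points is uniform. Running the $\mathrm P^{\mathrm{NEXP}}$ machine on all points and bit positions in parallel is therefore a random-self-reduction. If the machine needs only $O(d(n)\log n)$ queries, ask in each round all possible queries of its next $\lfloor\log n\rfloor$ steps. This gives depth $O(d(n))$.

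Conversely, suppose that $\mathcal E$ has a reduction of depth $O(d)$. Pad all queries of a given $\mathrm P^{\mathcal E}$ machine to one length $m=n^{O(1)}$. Scores at this length are at most $2^{O(d(n)\log n)}$. Let $\mu$ be the largest integer such that there are safe runs on $0^m$, one for each random string, with average score at least $\mu/100$. Binary search finds $\mu$ with $O(d(n)\log n)$ queries to $\mathcal E$.

As in Lemma 2, $\mu=\lfloor100e\rfloor$, where $e$ is the expected score of a correct run on any input of length $m$. Thus such safe runs exist for every input of that length, and fewer than one percent of them deviate from the correct runs. Given $\mu$, a NEXP machine can answer every query by guessing these runs and taking the majority output. One further query to $\mathcal E$ therefore simulates the whole computation. $\square$
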